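# TWO STIFF EQUATIONS CAN TRAP THE SPECTRAL RESIDUAL METHOD WITH THE GEOMETRIC MEAN STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and Dai (2012) tested three stepsizes for the spectral residual method and left the choice among them open. We study the third one, the signed geometric mean of the two Barzilai–Borwein stepsizes, in exact arithmetic. Appending two suitably chosen stiff linear equations to any Lipschitz system forces the method without line search to use tiny stepsizes of one sign forever, for an open set of initial data. In every dimension $n\ge3$, this gives open sets of positive definite systems and starting points with convergence factor $1-\Theta(1/\kappa)$, where the condition number $\kappa$ is large. It also gives open sets of symmetric indefinite systems and starting points with exponential divergence. Near the solution, the slow convergence survives the adaptive nonmonotone line search if the stepsize safeguards are wide enough. Dimension three is the smallest possible for nonsingular symmetric linear systems. The constants in the construction are very large and are not computed.

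**Key words:** *nonlinear equations, spectral residual method, Barzilai–Borwein stepsize, lower bound*

**Mathematics Subject Classification:** *65H10, 65K05, 65F10*

## 1 Introduction

This paper gives a lower bound on the convergence rate of a derivative-free method for the system
$$F(x)=0,\tag{1.1}$$
where $F:R^n\to R^n$. The method takes the steps $x_{k+1}=x_k-\alpha_kF(x_k)$ and computes $\alpha_{k+1}$ from $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. We look for bad behaviour on open sets of problems and starting points, since isolated examples may disappear under perturbation.

Such stepsizes originate with Barzilai and Borwein [1]. They were carried over to (1.1) by La Cruz and Raydan [10] and by La Cruz, Martínez and Raydan [9]. Cheng and Dai [2] combined them with the line searches of [7] and [11], obtaining the adaptive nonmonotone spectral residual method (ANSRM). Their convergence theorem gives no rate. They tried the three stepsizes
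$$\frac{s_k^Ts_k}{s_k^Ty_k},\qquad \frac{s_k^Ty_k}{y_k^Ty_k},\qquad \operatorname{sign}(s_k^Ty_k)\frac{\|s_k\|}{\|y_k\|},\tag{1.2}$$
and found the third to be the weakest overall but the best on several problems.

Most of the known theory concerns the first stepsize on strictly convex quadratics. There it converges R-linearly [6], with factor at most $1-1/\kappa$ [13], and typically R-superlinearly if $n=2$ [1]. A simplified model of Dai and Fletcher [5] predicts superlinear convergence for $n=3$ as well. Li, Jiang and Hong [12] gave a computer-assisted construction of open sets with only linear convergence for $n\ge4$. For $n=3$ and unequally spaced eigenvalues, Gu [8] characterized superlinear convergence and showed that it occurs on an open set.

The third stepsize appears in [3]. Dai, Al-Baali and Yang [4] proved its R-superlinear convergence on two-dimensional strictly convex quadratics under an additional assumption. They also proposed the signed form for symmetric linear systems.

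We prove the following for the third stepsize, in exact arithmetic.

1. There is a number $\Lambda$ such that two decoupled linear equations with slopes $\sigma$ and $\sigma\Lambda$ can trap the method without line search. If they are appended to any Lipschitz system and $|\sigma|$ is large, then $\sigma\alpha_k$ stays between two positive constants for an open set of initial data (Theorem 4.1 and Corollary 4.2).
2. For every $n\ge3$ there is a ball of symmetric matrices in which each nonsingular matrix has an open set of bad starting points. If the matrix is positive definite, the convergence factor is $1-\Theta(1/\kappa)$, the order of steepest descent. If it is indefinite, the method diverges exponentially. The first conclusion also holds for ANSRM started near the solution with sufficiently wide safeguards (Theorem 4.3).
3. For every nonsingular symmetric matrix of order two, the method without line search terminates or converges R-superlinearly for almost all initial data (Theorem 4.5).

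Thus, with the third stepsize and arbitrary safeguards, the convergence theorem of [2] cannot be supplemented by a rate of better order than that of steepest descent. This remains so for three unknowns and after discarding a null set of starting points.

As in [12], we find an attracting set for the normalized iteration. That work uses the invariance of the normalized iteration under shifts of the spectrum. The third stepsize has no such invariance, and we build the attracting set at a singular matrix. Keeping only the dominant terms in logarithmic coordinates is an idea of [5], also used in [8]. Creating an attractor by tuning a parameter until a fold returns to itself is classical in dynamics [14]. The proof needs no computer assistance.

Section 2 describes the method and a piecewise linear model of it. Section 3 constructs the trapping region, and Section 4 derives the convergence results. Section 5 discusses their scope.

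## 2 The Method and Its Piecewise Linear Model

We use the two-norm and set $\operatorname{sign}(0)=1$.

**Algorithm 2.1.**

*Step 1.* Choose $x_1\in R^n$ and $\alpha_1\ne0$. Set $k:=1$.

*Step 2.* If $F(x_k)=0$, stop. Otherwise set $x_{k+1}=x_k-\alpha_kF(x_k)$.

*Step 3.* Set $\alpha_{k+1}=\operatorname{sign}(s_k^Ty_k)\|s_k\|/\|y_k\|$ and $k:=k+1$. Go to Step 2.

Until Section 4, $F$ is affine with Jacobian $\operatorname{diag}(0,1,\Lambda)$, and $\ell=\log\Lambda$ is large. The first residual component is constant, and we take it to be nonzero. Let $v_k,w_k$ be the moduli of the other two components divided by the modulus of the first. Then $\alpha_{k+1}=\beta_k:=\beta(v_k,w_k)$, where
$$\beta(v,w)=\sqrt{\frac{1+v^2+w^2}{v^2+\Lambda^2w^2}},\qquad v_{k+2}=|\beta_k-1|\,v_{k+1},\qquad w_{k+2}=(\Lambda\beta_k-1)\,w_{k+1}.\tag{2.1}$$
The two factors can be written as
$$|\beta-1|=\frac{|1-(\Lambda^2-1)w^2|}{(v^2+\Lambda^2w^2)(1+\beta)},\qquad \Lambda\beta-1=\frac{\Lambda^2+(\Lambda^2-1)v^2}{(v^2+\Lambda^2w^2)(1+\Lambda\beta)}.\tag{2.2}$$
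Put $z=(a,b)=(\log v,\log w)$, and let $H(z)$ be the pair of logarithms of these factors. The iteration becomes
$$z_{k+2}=z_{k+1}+H(z_k).\tag{2.3}$$
A *state* is a pair of consecutive points. The states evolve by $T(z,z')=(z',z'+H(z))$.

With $m=b-\max\{a,0\}$ and $d=\min\{|a|,-m-\ell\}$, define
$$h(z)=\begin{cases}(0,-2m),& m\ge0;\\ (0,-m),&-\ell\le m\le0;\\ (-2d,\ \ell),& m\le-\ell,\ a\ge0;\\ (d,\ \ell+d),& m\le-\ell,\ a\le0.\end{cases}\tag{2.4}$$
This function is Lipschitz continuous, uniformly in $\ell$.

**Lemma 2.2.** *For each $c>0$ there is $K$ such that, for all large $\ell$, the difference $H-h$ and the first and second derivatives of $H$ are bounded by $K$ on $\{|b+\ell|\ge c\}$.*

*Proof.* The logarithm of a sum of at most three exponentials differs from the largest exponent by at most $\log3$. Its first two derivatives with respect to the exponents are bounded. For $|t|\ge c$, the function $\log|1-e^t|$ differs from $\max\{t,0\}$ by a bounded amount and has bounded first and second derivatives. Apply these facts to (2.1) and (2.2). Replacing each such logarithm by the corresponding maximum gives (2.4). □

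We call $z_{k+2}=z_{k+1}+h(z_k)$ the *model*. The *node* $\langle X,M\rangle$ is the state
$$\big((X,\ X+M-3\ell),\ (-X,\ X+M-2\ell)\big).$$
The model is homogeneous in $(z,\ell)$, so it suffices to describe its orbits for $\ell=1$.

**Lemma 2.3.** *For $\ell=1$, the model has the following orbit segments, called runs.*

(R1) $\langle t,1\rangle\to\langle3t,10t\rangle$, *if $0<t<1/10$.*

(R2) $\langle X,M\rangle\to\langle2X,\min\{M',1\}\rangle$, *if $X,M>0$ and $M':=6X+4M<2$.*

(R3) $\langle X,M\rangle\to\langle X',1\rangle$ *with $X'=4X+M-1$, if $B=2-X-M$ and $Y=4-6X-3M$ satisfy $1<B<\min\{2,1+X\}$, $0<Y<1/2$ and $X'+2Y<2$.*

(R4) $\langle1-t,1\rangle\to\langle3t,1\rangle$, *if $5/18<t<1/3$.*

(R5) $\langle1-t,1\rangle\to\langle5t,6t\rangle$, *if $1/23<t<1/12$.*

*Proof.* We list each run up to the first point of its final node. From the third point on, each entry follows from the preceding two by (2.4).

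(R1): $(t,t-2)$, $(-t,t-1)$, $(-3t,t)$, $(-3t,1)$, $(-3t,1-2t)$, $(-3t,-1-2t)$, $(-3t,2t-3)$, $(-t,4t-2)$, $(2t,7t-1)$, $(3t,8t)$, $(3t,1+3t)$, $(3t,1-7t)$, $(3t,-1-7t)$, $(3t,13t-3)$.

(R2): $(X,X+M-3)$, $(-X,X+M-2)$, $(-3X,X+M-1)$, $(-2X,2X+M)$, $(-2X,1+X)$, $(-2X,1-3X-2M)$, $(-2X,-1-5X-2M)$, $(-2X,X+2M-3)$, $(0,3X+2M-2)$, $(2X,5X+2M-1)$, $(2X,5X+2M)$, $(2X,2X+1)$, $(2X,2X+1-M')$, $(2X,2X-1-M')$, $(2X,2X+\min\{M',1\}-3)$.

(R3): $(X,-1-B)$, $(-X,-B)$, $(-3X,1-B)$, $(-X',1)$, $(-X',B)$, $(-X',B-2)$, $(-X',-B-2)$, $(-X',-2B)$, $(0,-Y)$, $(X',X'+1-Y)$, $(X',X'+1)$, $(X',X'+2Y-1)$, $(X',X'+2Y-3)$, $(X',X'-2)$. Here $X'=3X+1-B=2B-1-Y$.

(R4) and (R5) both begin with $(1-t,-1-t)$, $(t-1,-t)$, $(3t-3,1-t)$, $(3t-3,1)$, $(3t-3,2t-1)$, $(3t-3,2t-3)$, $(3t-3,-2)$, $(t-1,1-2t)$, $(t,3-2t)$, $(t,1+2t)$, $(t,8t-5)$, $(t,6t-7)$, $(-t,6t-6)$, $(-3t,6t-5)$, $(-2t,7t-4)$, $(t,10t-3)$, $(3t,12t-2)$.

(R4) continues with $(3t,3t+1)$, $(3t,5-15t)$, $(3t,3-15t)$, $(3t,3t-2)$.

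(R5) continues with $(t,12t-1)$, $(-5t,12t)$, $(-5t,1+t)$, $(-5t,1-23t)$, $(-5t,-1-25t)$, $(-5t,-2-2t)$, $(0,3t-1)$, $(5t,8t)$, $(5t,1+5t)$, $(5t,1-t)$, $(5t,-1-t)$, $(5t,11t-3)$.

In each run the last two points have the same $a>0$, and the earlier one has $b<-1$. Its increment $(-2a,1)$ produces the second point of the final node. □

The *margin* of a run is the least of the following numbers: $|b+\ell|$ at all listed points except the last, $m+\ell$ at the third point from the end, and $a$ at the last point. All five runs have positive margin. For $\ell=1$, the margin is $t$ in (R1) and at least $\min\{X,1-M'/2\}$ in (R2).

We say that an orbit of (2.3) *is at* $\langle X,M\rangle$ at time $k$ if
$$z_k=(X,X+M-3\ell),\qquad X\ge1,\qquad |a_{k-1}-X|\le1,\qquad b_{k-1}\le-\ell-1.$$

**Lemma 2.4.** *For each $C_0\ge0$ there is $C_1$, independent of large $\ell$, with the following property. Suppose that an orbit is at a node whose parameters are within $C_0$ of those of the initial node of a run with margin at least $C_1$. Then the orbit stays within $C_1/2$ of the run. At the end it is at a node whose parameters are within $C_1$ of those of the final node.*

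*Proof.* By Lemma 2.2, $H(z_{k-1})=(-2X,\ell)+O(1)$. So the first two points are within $O(C_0+1)$ of those of the run. A run has at most 29 points and $h$ is Lipschitz. Hence the errors are bounded by a constant $E=E(C_0)$ as long as $|b+\ell|\ge1$ along the orbit.

The choice $C_1=4E+10$ guarantees this condition. It also gives $\beta\le1/2$ at the third point from the end, so the last two values of $a$ differ by at most $\log2$. The other two inequalities required at a node follow from the margin. □

## 3 Construction of a Trapping Region

The region will be a thin neighbourhood of a segment of the line of states
$$\Gamma(\omega)=\big((\omega+\ell+\log4,\ \omega-\ell),\ (-\omega-\ell-\log8,\ \omega)\big).\tag{3.1}$$
For bounded $\omega$, these states are within a bounded distance of $\langle\ell,\ell\rangle$. We first follow their orbits by the exact formulas.

Put $\psi(r)=\sqrt{1+r^2}-r$. Let $r_1\in(1/2,1)$ be the root of $\psi(r)=2r^2$, and let $\Omega=(\log r_1,0)$.

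**Lemma 3.1.** *There are continuous functions $X_j,S_j$ on $\Omega$, $j\ge0$, such that $X_0\ge6$, $X_0\to\infty$ at both ends of $\Omega$, and*
$$X_0-\tfrac14\le2^{-j}X_j\le X_0,\qquad 7X_0-3.5\le4^{-j}S_j\le7X_0.\tag{3.2}$$
*For fixed $j$, the following holds as $\ell\to\infty$, uniformly on compact subsets of $\Omega$. The orbit with $(z_0,z_1)=\Gamma(\omega)$ is at a node $\langle X,M\rangle$ at time $22+14j$, where $X\to X_j(\omega)$ and $M+3X\to S_j(\omega)$. Up to that time, $|b_k+\ell|$ is bounded away from zero.*

*Proof.* Write $r=e^\omega$ and $\psi=\psi(r)$, and set
$$\varepsilon=\frac{(1-r^2)(2r^2-\psi)\psi^2}{32r},\qquad \mu_*=\frac{(1+\varepsilon^2)^2}{32r^2\psi^5}.$$
Successive use of (2.1) and (2.2) gives the following values, up to factors tending to one.

| $k$ | $v_k$ | $w_k$ |
|---|---|---|
| 0 | $4r\Lambda$ | $r/\Lambda$ |
| 1 | $1/(8r\Lambda)$ | $r$ |
| 2 | $(1-r^2)/(256r^3\Lambda^3)$ | $r\Lambda$ |
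| 3 | $v_2$ | $\psi\Lambda$ |
| 4 | $v_2$ | $\psi/(2r^2\Lambda)$ |
| 5 | $v_2$ | $1/(4\psi r^2\Lambda^3)$ |
| 6 | $(2r^2/\psi-1)v_2$ | $1/(2\psi^2\Lambda^2)$ |
| 7 | $4\psi r^2\Lambda^2v_6$ | $2r^2\Lambda/\psi$ |
| 8 | $\varepsilon$ | $4\psi r^2\Lambda^3$ |
| 9 | $\varepsilon$ | $\psi^3\Lambda/(2r^2)$ |
| 10 | $\varepsilon$ | $(1+\varepsilon^2)\psi/(64r^6\Lambda^5)$ |
| 11 | $\varepsilon$ | $\mu_*/\Lambda^7$ |

The number $\varepsilon$ is positive on $\Omega$ and tends to zero at both ends. Since $0.4<\psi<0.62$, we have $(1-r^2)(2r^2-\psi)\le0.32$ and $\psi^2/r\le0.77$. Thus $\varepsilon<0.008$. The function $r^2\psi^5$ decreases on $[1/2,1]$, which gives $1.38\le\mu_*\le2.57$.

For $10\le k\le16$ we have $\Lambda w_k\to0$. In the limit, therefore,
$$\beta_k=\sqrt{1+v_k^{-2}},\qquad v_{k+2}=v_{k+1}\psi(v_k)/v_k.$$
The limits of $v_{12},v_{13},v_{14}$ are $\psi(\varepsilon)$, $V$ and $cV$, where $0.984\le\varepsilon V\le1$ and $0.414\le c\le0.42$. Moreover, $\Lambda w_{17}$ tends to $\mu_*$ times the limit of $\beta_{10}\cdots\beta_{15}$.

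The rest of the orbit is described by two limit formulas. Say that the orbit has *data* $(v,\theta,\mu)$ at time $k$ if
$$v_{k-1}\to v,\qquad v_k\to v,\qquad \Lambda w_{k-1}\to\theta,\qquad \Lambda^3w_k\to\mu.$$
Suppose first that $\beta_{k-1}\to\beta\ne1$, $v_k\to\hat v$ and $\Lambda w_k\to q\ne1$, with positive limits. Put
$$\tilde v=|\beta-1|\hat v,\qquad \tilde\beta=\sqrt{\frac{1+\hat v^2}{\hat v^2+q^2}},\qquad P=q\beta\tilde\beta,\qquad \varphi=\sqrt{1+\frac{1+\tilde v^2}{q^2\beta^2}}-1.$$
Then $w_{k+1}\to q\beta$, $w_{k+2}\sim P\Lambda$ and $w_{k+3}\sim P\varphi\Lambda$. By (2.2), the data at time $k+5$ are
$$v'=|1-\tilde\beta|\tilde v,\qquad \theta'=\frac{(1+v'^2)\varphi}{2P},\qquad \mu'=\frac{(1+v'^2)^2}{4P^3\varphi}.\tag{3.3}$$
Suppose next that the data at time $k$ are $(v,\theta,\mu)$ with $\theta<1$. Put $\beta^-=\sqrt{(1+v^2)/(v^2+\theta^2)}$, $\beta^+=\sqrt{1+v^{-2}}$ and $\bar v=(\beta^--1)v$. Then the limits needed for (3.3) at time $k+2$ are
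$$\beta=\sqrt{1+\bar v^{-2}},\qquad \hat v=(\beta^+-1)\bar v,\qquad q=\beta^-\beta^+\mu.\tag{3.4}$$
If $q\neq1$, they give the data at time $k+7$.

Call the data *large* if $v\ge e^6$, $\theta\le1/v$ and $\mu\ge v^4$. Call them *small* if $v\le e^{-12}$, $\theta\le v^2$ and $\mu\ge1$. With $c_0=\sqrt2-1$, formulas (3.3) and (3.4) give the next table.

| | from time 17 | from large data | from small data |
|---|---|---|---|
| $\beta$ | $4cV^3$ | $2v$ | $\sqrt2$ |
| $\hat v$ | $1/(2c^2V^2)$ | $1/(4v^3)$ | $1/v$ |
| $q$ | $2(1+c)\mu_*V/(c\varepsilon^2)$ | $\mu$ | $\mu/v^2$ |
| $\tilde v,\ v'$ | $2V/c$ | $1/(2v^2)$ | $c_0/v$ |
| $P$ | $\beta$ | $2v$ | $\sqrt2/v$ |
| $\varphi$ | $v'^2/(2q^2\beta^2)$ | $1/(8\mu^2v^2)$ | $c_0^2v^2/(4\mu^2)$ |
| $\theta'$ | $v'^4/(4q^2\beta^3)$ | $1/(32\mu^2v^3)$ | $c_0^4v/(8\sqrt2\mu^2)$ |
| $\mu'$ | $v'^2q^2/(2\beta)$ | $\mu^2/(4v)$ | $c_0^2\mu^2/(2\sqrt2v^3)$ |

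Each entry has relative error below one percent. This follows from
$$1-t\le\psi(t)\le1,\qquad \tfrac t2\big(1-\tfrac t4\big)\le\sqrt{1+t}-1\le\tfrac t2.$$
The largest neglected factors are $\psi(v_{15})$ in the first column and $\psi(\bar v)$ in the second. Both lie in $[0.998,1]$. Every other neglected factor is within $3\cdot10^{-4}$ of one.

The first column shows that the data at time 22 are large. It also shows that $\mu'/v'^5$ equals $(1+c)^2\mu_*^2/(16\varepsilon^4V^4)$ to within ten percent, so
$$1/5\le\mu'/v'^5\le1.$$
By the other two columns, large data become small after seven steps and large again after fourteen. Over these fourteen steps, $(v,\mu)$ is replaced by
$$\Big(2c_0v^2,\ \frac{c_0^2\mu^4v^4}{4\sqrt2}\Big),$$
with relative errors below three and seven percent, respectively.

Let $X_j=\log v$ and $S_j=\log(\mu v^2)$ for the data at time $22+14j$. We have shown that
$$-\tfrac14\le X_{j+1}-2X_j\le0,\qquad -4.5\le S_{j+1}-4S_j\le0,\qquad -2\le S_0-7X_0\le0.$$
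Summing the geometric series gives (3.2). Also $X_0\to\infty$ as $\varepsilon\to0$. The node conditions follow from the definition of large data. Finally, each $\Lambda w_k$ above tends to $0$, to $\infty$, or to a number different from one. □

The next lemma provides the way back to $\Gamma$. Put $\tau=1715/22308$.

**Lemma 3.2.** *For $t$ near $\tau$, seven runs with margins bounded below by a positive multiple of $\ell$ lead from $\langle t\ell,\ell\rangle$ to*
$$\langle\,\ell-44616(t-\tau)\ell,\ \ell\,\rangle.$$
*If an orbit of (2.3) stays within $o(\ell)$ of these runs for $t=\tau$, and $z_p$ corresponds to their last listed point, then*
$$(z_p,z_{p+1})=\Gamma(b_p+\ell)+O(e^{-\ell/7}).\tag{3.5}$$

*Proof.* For $\ell=1$ the runs are
$$\langle\tau,1\rangle\xrightarrow{\rm R1,\,R3}\Big\langle\frac{701}{1014},1\Big\rangle\xrightarrow{\rm R4}\Big\langle\frac{313}{338},1\Big\rangle\xrightarrow{\rm R5,\,R3}\Big\langle\frac{12}{13},1\Big\rangle\xrightarrow{\rm R5,\,R3}\langle1,1\rangle.$$
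The four arrows act on the first parameter as $22X-1$, $3-3X$, $25-26X$ and $25-26X$. The product of the slopes is $-44616$. In the three uses of (R3), the triple $(X,B,Y)$ equals
$$\Big(3\tau,\frac{1717}{1716},4-48\tau\Big),\qquad \frac{(125,401,152)}{338},\qquad \frac{(5,15,4)}{13}.$$
All conditions of Lemma 2.3 hold strictly, which proves the first assertion.

Write $\doteq$ for equality up to $O(e^{-\ell/7})$, and put $N(a)=\frac12\log(1+e^{2a})$. By (2.2),
$$H(z)\doteq\begin{cases}(0,\ 2N(a)-2b-\log2),& m\ge\ell/7;\\ (0,\ N(a)-b),&-6\ell/7\le m\le-\ell/7;\\ (-a,\ \ell-a),& a\le-\ell/7,\ b+\ell\le a-\ell/7;\\ (-2a-\log2,\ \ell),& a\ge\ell/7,\ b+\ell\le-\ell/7.\end{cases}$$
Renumber the orbit so that $p=8$. Up to $o(\ell)$, the points $z_0,\dots,z_7$ are $\ell/13$ times
$$(-13,-11),\ (-13,-41),\ (-13,-30),\ (0,-4),\ (13,22),\ (13,26),\ (13,8),\ (13,-18).$$
Each lies in one of the four regions above. We obtain in turn $a_2\doteq a_1$, $a_3\doteq0$ and $a_4\doteq\dots\doteq a_8\doteq X:=-a_2$. For the second coordinates,
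$$b_4\doteq b_3+\ell+X,\qquad b_5\doteq b_4+\tfrac12\log2-b_3\doteq X+\ell+\tfrac12\log2,$$
$$b_7\doteq b_6+2X-2b_5-\log2,\qquad b_8\doteq b_7+X-b_6\doteq X-2\ell-\log4.$$
Finally, $z_9\doteq z_8+(-2X-\log2,\ell)$. These relations give (3.5). □

To join the two lemmas we need intermediate scales. Let $t_0=\tau$. For $\nu\ge0$, define the integer $j_\nu$ and the numbers $\rho_\nu,t_{\nu+1}$ by
$$\rho_\nu=\tfrac{19}3\,2^{j_\nu}t_\nu\in[1,2),\qquad t_{\nu+1}=\frac{t_\nu}{3\cdot2^{j_\nu}}.\tag{3.6}$$

**Lemma 3.3.** *We have $\rho_\nu\ge1+4t_\nu$ for all $\nu$, and $1.1<\rho_\nu<1.4$ for infinitely many $\nu$.*

*Proof.* For $\nu=0,1,2$ we have $j_\nu=2,5,12$ and $\rho_\nu=1.94\ldots,\,1.29\ldots,\,1.73\ldots$, so the inequality holds.

Let $\nu\ge3$. Then $\rho_\nu=19\cdot1715\cdot2^k/(22308\cdot3^{\nu+1})$ for an integer $k$, and $k\ge0$ because $\rho_\nu\ge1$. The factor 19 shows that $\rho_\nu\ne1$. Hence
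$$\rho_\nu-1\ge\frac1{22308\cdot3^{\nu+1}}=\frac{2^{j_0+\dots+j_{\nu-1}}}{5145}\,t_\nu\ge4t_\nu.$$
The second assertion holds because $\log_2\rho_\nu$ moves modulo one by the irrational amount $-\log_23$. □

**Theorem 3.4.** *There are arbitrarily large $\Lambda$ for which some iterate $T^p$ is defined and continuous on a nonempty compact set $\mathcal B\subset R^4$ and maps $\mathcal B$ into its interior.*

*Proof.* Let $X_*\ge6$ be the minimum of $X_0$. Choose a compact interval $I\subset\Omega$ containing a minimizer, such that $X_0\le X_*+1$ on $I$ with equality at both endpoints.

Let $i$ be a large index with $1.1<\rho_i<1.4$. We consider the orbit of $\Gamma(\omega)$ for $\omega\in I$ and $\ell\in[\ell_-,\ell_+]$, where
$$\ell_-=2^{j_i}(X_*-0.4)/t_i,\qquad \ell_+=2^{j_i}(X_*+0.2)/t_i.$$
Note that $t_i\ell$, $2^{j_i}$ and $1/t_i$ all have the order of $\sqrt\ell$.

*Step 1. The first passage.* Fix a large $J$, independent of $i$, and apply Lemma 3.1 up to time $22+14J$. Then apply Lemma 2.4 with $C_0=0$ to successive runs (R2).

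Each run doubles $X$ up to an error bounded by an absolute constant. As long as $M'\le\ell$, it also multiplies $M+3X$ by four, up to such an error. After division by $2^j$ and $4^j$, respectively, the accumulated errors are $O(2^{-J})$. So, if $J$ is large enough, (3.2) shows that the run ending at time $22+14j$ has
$$X_0-0.3\le2^{-j}X\le X_0+0.1,\qquad 7X_0-4\le4^{-j}M'\le7X_0+0.1,\tag{3.7}$$
where $X$ is the final value. This holds up to and including the first run with $M'>\ell$.

Since $X_*\ge6$, for $j=j_i$ these bounds place $M'/\ell$ between $6\cdot2^{j_i}t_i$ and $9\cdot2^{j_i}t_i$. This range lies in $[1.04,1.99]$. For $j<j_i$ they give $M'<\ell/2$. By induction, all runs up to $j=j_i$ are therefore admissible and have the margin required in Lemma 2.4.

At time $22+14j_i$ the orbit is thus at a node $\langle\xi_i,\ell+O(1)\rangle$. The function
$$D(\omega,\ell)=\xi_i-t_i\ell$$
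is continuous. By (3.7),
$$D\ge0.1\cdot2^{j_i}\quad\text{if }\ell=\ell_-\text{ or }\omega\in\partial I,\qquad\quad \min_I D(\cdot,\ell_+)\le-0.1\cdot2^{j_i}.\tag{3.8}$$

*Step 2. The return.* Suppose that $|D|\le\Delta$, where the constant $\Delta$ is fixed below. We claim that, for large $i$, the orbit visits nodes $\langle\xi_\nu,\ell+O(1)\rangle$ for $\nu=i,i-1,\dots,0$, with
$$\frac{\xi_\nu}{t_\nu}=\ell+\frac{D+O(1)}{t_i}.\tag{3.9}$$
Both $O(1)$ terms have absolute bounds.

Suppose that the node with index $\nu+1$ has been reached. By (3.9), $\xi_{\nu+1}=t_{\nu+1}\ell(1+O(t_i))$, where this constant may depend on $\Delta$. Apply (R1) once and then (R2) $j_\nu$ times. After (R1) we have $X=3\xi_{\nu+1}+O(1)$ and $M+3X=19\xi_{\nu+1}+O(1)$. Summing the errors as in Step 1, we find in the last run
$$M'=(19\cdot4^{j_\nu}-9\cdot2^{j_\nu})(\xi_{\nu+1}+O(1))=\ell\,(\rho_\nu-3t_\nu+O(t_i)).$$
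Now $t_i/t_\nu\le t_i/t_{i-1}\to0$. Lemma 3.3 therefore gives $\ell\le M'\le(2-2t_\nu)\ell$. In the earlier runs $M'<0.6\ell$. All margins are at least $t_i\ell/2$, so Lemma 2.4 applies throughout.

The node reached has $\xi_\nu=3\cdot2^{j_\nu}(\xi_{\nu+1}+O(1))$, that is,
$$\xi_\nu/t_\nu=\xi_{\nu+1}/t_{\nu+1}+O(1/t_{\nu+1}).$$
Since $\sum_{\nu\le i}1/t_\nu\le2/t_i$, this proves (3.9).

We have $\xi_0/\ell\to\tau$ as $i\to\infty$. So the orbit next follows the seven runs of Lemma 3.2 with bounded error. They end at a time $p$ depending only on $i$. Put $R(\omega,\ell)=b_p+\ell$. Since $44616\tau=3430$,
$$R=-\frac{3430}{t_i}(D+\vartheta),\qquad|\vartheta|\le C_2,\tag{3.10}$$
where $C_2$ is an absolute constant. We now fix $\Delta=C_2+1$.

By (3.6), $\sum_{\nu<i}j_\nu\le\log_2(t_0/t_i)$, and so $p=O(\log\ell)$. Before time $p$, the numbers $|b_k+\ell|$ have a positive lower bound independent of $i$. Lemma 2.2 and the chain rule give a number $Q=\ell_-^{O(1)}$ with two properties whenever $|D|\le\Delta$:

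- $|\partial^2R/\partial\omega^2|\le Q$.
- An orbit starting at distance $\epsilon\le Q^{-2}$ from $\Gamma(\omega)$ stays within $Q\epsilon$ of the orbit of $\Gamma(\omega)$ for $p$ steps.

*Step 3. The choice of $\Lambda$.* By (3.8), there is a smallest $\ell_0\in[\ell_-,\ell_+]$ with $\min_ID(\cdot,\ell_0)=-\Delta$. On $I\times[\ell_-,\ell_0]$ we have $D\ge-\Delta$. Define there
$$\phi(\omega,\ell)=\begin{cases}\min\{1,\ \omega-R(\omega,\ell)\},&D\le\Delta;\\1,&D>\Delta.\end{cases}$$
By (3.10), $\phi=1$ where $D=\Delta$, so $\phi$ is continuous. Likewise $\phi<-1$ where $D=-\Delta$. By (3.8), $\phi=1$ if $\ell=\ell_-$ or $\omega\in\partial I$.

Put $\eta=1/(5Q)$. By the intermediate value theorem, we can fix $\ell$ so that $\min_I\phi=-\eta$. Let $\omega_1$ be a minimizer, and let $\omega_2$ be the first point to its right where $\phi=\eta$.

We claim that $\phi'\le1$ on $[\omega_1,\omega_2]$. Suppose that $\phi'(\omega)>1$ at a point of this interval. We have $|\phi''|\le Q$ wherever $\phi<1$. Hence $\phi$ keeps decreasing as we move a distance $1/Q$ to the left of $\omega$, and in particular we do not reach $\partial I$. This gives
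$$\phi(\omega-1/Q)\le\eta-\frac1{2Q}<-\eta,$$
a contradiction.

Thus $R=\omega-\phi$ is nondecreasing on $[\omega_1,\omega_2]$, and
$$R([\omega_1,\omega_2])=[\omega_1+\eta,\ \omega_2-\eta].\tag{3.11}$$

*Step 4. The region.* Let $\mathcal B$ consist of the states at distance at most $e^{-\ell/14}$ from $\Gamma([\omega_1,\omega_2])$. For large $i$ we have $e^{-\ell/14}<\eta/Q$. By Step 2 and (3.11), every orbit starting in $\mathcal B$ has $b_p+\ell\in[\omega_1,\omega_2]$.

Lemma 3.2 applies to this orbit. It places $(z_p,z_{p+1})$ within $O(e^{-\ell/7})$ of $\Gamma([\omega_1,\omega_2])$, and hence in the interior of $\mathcal B$. By Lemma 3.3, the index $i$ can be taken arbitrarily large. □

## 4 Convergence Analysis

Fix $\Lambda$, $p$ and $\mathcal B$ as in Theorem 3.4. For $n\ge3$, let $A_0=\operatorname{diag}(0,\dots,0,1,\Lambda)$. Write
$$g_k=F(x_k)=(u_k,g_k',g_k'')\in R^{n-2}\times R\times R,$$
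and put $v_k=|g_k'|/\|u_k\|$ and $w_k=|g_k''|/\|u_k\|$.

**Theorem 4.1.** *There are constants $\delta,c,C>0$ and a nonempty open set $\mathcal U\subset(0,\infty)^3$, all independent of $n\ge3$, with the following property. Let $\sigma\ne0$, and let $x\mapsto F(x)-\sigma A_0x$ have Lipschitz constant at most $\delta|\sigma|$. If $u_1\ne0$ and $(v_1,w_1,\sigma\alpha_1)\in\mathcal U$, then Algorithm 2.1 is well defined, never stops, and satisfies*
$$c\le\sigma\alpha_k\le C,\qquad\|g_k\|\le C\|u_k\|\qquad\text{for all }k.\tag{4.1}$$

*Proof.* Dividing $F$ by $\sigma$ and multiplying the stepsizes by $\sigma$ leaves the iterates unchanged. So assume $\sigma=1$. Define
$$\Phi(v,w,\alpha)=\big(|1-\alpha|v,\ |1-\Lambda\alpha|w,\ \beta(v,w)\big),$$
$$\pi(v,w,\alpha)=\big(\log v,\ \log w,\ \log(|1-\alpha|v),\ \log(|1-\Lambda\alpha|w)\big).$$
Then $\pi\circ\Phi=T\circ\pi$. Let $\mathcal K=\pi^{-1}(\mathcal B)$ and $\mathcal U=\pi^{-1}(\operatorname{int}\mathcal B)$.

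Every value of $T$ is a value of $\pi$, so $\mathcal U$ is nonempty. By (3.1), $\Lambda/2\le|1-\Lambda\alpha|\le2\Lambda$ on $\mathcal K$, so $\mathcal K$ is compact in $(0,\infty)^3$. By Theorem 3.4, the sets $\Phi^k(\mathcal K)$, $0\le k\le p$, are compact in $(0,\infty)^3$, and $\Phi^p(\mathcal K)\subset\mathcal U$.

The Lipschitz assumption gives matrices $E_k$ with $\|E_k\|\le\delta$ and $y_k=A_ks_k$, where $A_k=A_0+E_k$. Therefore
$$g_{k+1}=g_k-\alpha_kA_kg_k,\qquad \alpha_{k+1}=\operatorname{sign}(g_k^TA_kg_k)\frac{\|g_k\|}{\|A_kg_k\|}.$$
Let $(v_k,w_k,\alpha_k)$ range over a compact subset of $(0,\infty)^3$. Then $\|g_k\|/\|u_k\|$ is bounded above, and $g_k^TA_0g_k/\|g_k\|^2$ is bounded away from zero. For small $\delta$, the sign is therefore positive and
$$(v_{k+1},w_{k+1},\alpha_{k+1})=\Phi(v_k,w_k,\alpha_k)+O(\delta),$$
uniformly in $n$.

By uniform continuity, for small $\delta$ any $p$ such steps starting in $\mathcal K$ remain in a fixed compact subset of $(0,\infty)^3$ and end in $\mathcal U$. Induction gives (4.1). □

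We decrease $\delta$ so that $\delta\le\min\{1/4,\,1/(2C)\}$.

**Corollary 4.2.** *Let $n\ge3$, and let $G:R^{n-2}\to R^{n-2}$ be not identically zero and have Lipschitz constant $L_G>0$. For $|\sigma|\ge L_G/\delta$, put*
$$F(\bar x,x',x'')=(G(\bar x),\ \sigma x',\ \sigma\Lambda x'').$$
*For a nonempty open set of $(x_1,\alpha_1)$, Algorithm 2.1 satisfies*
$$\|G(\bar x_{k+1})\|\ge(1-CL_G/|\sigma|)\,\|G(\bar x_k)\|>0\qquad\text{for all }k.$$
*If $\sigma<0$ and $G$ is strongly monotone with modulus $\mu>0$, the factor can be replaced by $1+c\mu/|\sigma|$.*

*Proof.* Theorem 4.1 applies with $u_k=G(\bar x_k)$. The first assertion follows from $\|u_{k+1}-u_k\|\le L_G|\alpha_k|\|u_k\|$. If $\sigma<0$, then $\bar x_{k+1}-\bar x_k=|\alpha_k|u_k$. Strong monotonicity then gives $u_{k+1}^Tu_k\ge(1+\mu|\alpha_k|)\|u_k\|^2$. □

We next treat linear systems, with and without line search. With $f=\|F\|^2$, ANSRM [2] accepts its first trial point $x_k-\alpha_kF(x_k)$ whenever
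$$f(x_k-\alpha_kF(x_k))\le f_r+\eta_k-\gamma f(x_k).\tag{4.2}$$
Here $f_r\ge0$ is the adaptive reference value and $\gamma>0$ is a constant. As in the experiments of [2], we take $\eta_k=\|F(x_1)\|/(1+k)^2$. A trial stepsize in the safeguard interval $[\alpha_{min},\alpha_{max}]$ is used unchanged. The stopping tolerance is set to zero.

**Theorem 4.3.** *Let $n\ge3$ and $\alpha_1>0$ be given. There is $\sigma>0$ with the following property. Let $F(x)=A(x-x^*)$, where $A$ is symmetric and nonsingular, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $\|A-\sigma A_0\|<\delta\sigma$. Then there is a nonempty open cone of vectors $x_1-x^*$ for which Algorithm 2.1 behaves as follows.*

(i) *If $\lambda_1>0$ and $\kappa=\lambda_n/\lambda_1$, then*
$$\liminf_{k\to\infty}\|F(x_k)\|^{1/k}\ge1-\frac{2C\Lambda}{\kappa}.$$

(ii) *If $\lambda_1<0$, then*
$$\liminf_{k\to\infty}\|F(x_k)\|^{1/k}\ge1+\frac{c|\lambda_1|}{\sigma}>1.$$

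(iii) *Suppose that $\lambda_1>0$, that $[\alpha_{min},\alpha_{max}]\supset[c/\sigma,C/\sigma]$, and that $\|x_1-x^*\|$ is small enough, depending on $A$ and $\gamma$. Then ANSRM with the third stepsize of (1.2) generates the same iterates, and so obeys* (i).

*In each of* (i) *and* (ii), *the admissible pairs $(A,x_1)$ contain a nonempty open subset of the product of the symmetric matrices with $R^n$.*

*Proof.* Choose $\sigma$ so that $\sigma\alpha_1$ is the third coordinate of a point of $\mathcal U$. The algorithm is invariant under orthogonal changes of variables. By Weyl's inequality, $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is also within $\delta\sigma$ of $\sigma A_0$. So we may work in an eigenbasis.

Take the cone on which $g_1$ has a nonzero first component and $(v_1,w_1,\sigma\alpha_1)\in\mathcal U$. These conditions are open in $(A,x_1)$ near every matrix with simple eigenvalues. Step $k$ multiplies the first component by $1-\alpha_k\lambda_1$. Hence (4.1) and $\lambda_n\le2\Lambda\sigma$ give (i) and (ii).

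If $\lambda_1>0$, then $\|u_{k+1}\|\le\theta\|u_k\|$ with $\theta=1-c\lambda_1/\sigma<1$. By (4.1),
$$f(x_{k+1})+\gamma f(x_k)\le(1+\gamma)C^2\theta^{2k-2}\|g_1\|^2.$$
For small $\|g_1\|$, the right side is at most $\eta_k$ for every $k$. Thus (4.2) always holds, which proves (iii). □

**Remark 4.4.** The ball in Theorem 4.3 contains positive definite matrices with every sufficiently large $\kappa$, and the order $1/\kappa$ in (i) is exact. Indeed, the argument of Li and Sun [13] gives $\|g_k\|=O(\theta^k)$, with $\theta=1-1/\kappa>0$, for the third stepsize too.

To see this, note that $1/\lambda_n\le\alpha_k\le1/\lambda_1$ for $k\ge2$, which settles the first eigencomponent. Suppose that the components before the $i$th are $O(\theta^k)$. Choose $K$ with $\sqrt{1+K^{-2}}\le1+\theta$. If $|g_{k-1}^{(i)}|$ is at least $K$ times the norm of the preceding components, then $\alpha_k\lambda_i\le1+\theta$, and so $|g_{k+1}^{(i)}|\le\theta|g_k^{(i)}|$. Otherwise, for $k\ge3$, we have $|g_{k+1}^{(i)}|\le\kappa^2|g_{k-1}^{(i)}|=O(\theta^k)$. Induction on $k$ and then on $i$ finishes the argument.

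Finally, we show that three unknowns are necessary. For positive definite matrices, the next theorem is close to the result of [4]. The linear recurrence in its proof goes back to [1].

**Theorem 4.5.** *Let $F(x)=A(x-x^*)$, where $A$ is symmetric and nonsingular of order two. For almost every $(x_1,\alpha_1)$, Algorithm 2.1 either stops or satisfies $\|F(x_k)\|\le\exp(-c_12^{k/2})$ for some $c_1>0$ and all large $k$.*

*Proof.* After a rotation and a scaling, $A=\operatorname{diag}(1,\lambda)$ with $|\lambda|\ge1$.

*Case 1.* $|\lambda|=1$. Then $\alpha_2=\pm1$ removes at least one component of the residual. If a component remains, $\alpha_4$ removes it.

*Case 2.* $|\lambda|>1$. Put $m_k=\log|g_k^{(2)}/g_k^{(1)}|$. Outside a null set, the map $(x_1,\alpha_1)\mapsto(m_1,m_2)$ is defined and is a submersion. It therefore suffices to treat almost every $(m_1,m_2)$.

The number $\varrho=1/\alpha_{k+1}$ is a function of $m=m_k$. It has the sign of $1+\lambda e^{2m}$, and $\varrho^2=(1+\lambda^2e^{2m})/(1+e^{2m})$. Thus
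$$m_{k+2}=m_{k+1}+\chi(m_k),\qquad \chi(m)=\log\Big|\frac{\varrho-\lambda}{\varrho-1}\Big|=-2m+O(1).$$
Away from a sign change of $\varrho$, differentiation gives
$$\chi'(m)=-1-\frac{\varrho^2+\lambda}{\varrho(1+\lambda)}<-1.$$
For $\lambda<-1$, the inequality holds because $\varrho$ passes from positive to negative exactly when $\varrho^2$ increases through $|\lambda|$. At that point $\chi$ jumps downward.

So $\chi$ is strictly decreasing. The map $(m,m')\mapsto(m',m'+\chi(m))$ is therefore injective, and its Jacobian determinant exceeds one almost everywhere. Any bounded measurable set that it maps into itself must be null. The orbits that stay in a given ball form such a set. Hence almost every orbit is unbounded.

Let $\zeta=(1+\sqrt{-7})/2$ and $Z_k=m_{k+1}-\bar\zeta m_k$. Then $Z_{k+1}=\zeta Z_k+O(1)$ and $|\zeta|=\sqrt2$. It follows that $Z_k=Z_*\zeta^k+O(1)$, where $Z_*\ne0$ for an unbounded orbit.

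The imaginary part of $Z_k$ is $\sqrt7\,m_k/2$, and $\pi/3<\arg\zeta<\pi/2$. So, for some $c_2>0$, any six consecutive large indices include one with $m_k\ge c_22^{k/2}$ and one with $m_k\le-c_22^{k/2}$. Step $k+1$ multiplies the two residual components by
$$O(\min\{1,e^{2m_k}\})\qquad\text{and}\qquad O(\min\{1,e^{-2m_k}\}),$$
respectively. Multiplying these bounds proves the assertion. □

## 5 Conclusions and Discussion

For the signed geometric mean stepsize on nonsingular symmetric linear systems, three is the smallest dimension in which slow convergence or divergence occurs on an open set. In that dimension the convergence factor already has its worst possible order. The cause is a self-sustaining oscillation of two stiff residual components, which controls the stepsize. On the remaining equations, whatever their number, the method then acts as an explicit Euler scheme with tiny steps.

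These are existence results in exact arithmetic. The values of $\Lambda$ supplied by the proof are far outside the floating-point range, and the trapping region is very thin. In particular, the safeguards $10^{\pm10}$ used in [2] are too narrow for Theorem 4.3(iii). The results do not rank the three stepsizes of (1.2) on practical problems. We do not know whether a trapping region exists in dimension three for moderate $\Lambda$.
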